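# Accelerating ART and MART by Balanced Ordering and Scheduled Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The speed of the algebraic reconstruction technique (ART) depends on the order of the equations and on the relaxation parameters. We show that, on several classes of systems outside Young's theory, these two choices alone give square-root acceleration. Let $A$ have $M$ independent rows, let $G=AA^T$ have condition number $\kappa$ and largest eigenvalue $\Lambda$, and let $d_s$ be the largest diagonal entry of $G^s$. We construct one permutation of the equations and a periodic list of relaxation parameters in $(0,2)$, both independent of the data, with which ART halves the error every $O(\chi\log^2 2M\,\log^2 2\kappa)$ passes, where $\chi=(M\Lambda d_1d_{-1})^{1/2}d_{-1/2}$. The permutation is found by vector balancing, in a polynomial-time computation that is not included in this count.**

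For an $N$ by $N$ standard Gaussian matrix the count is $N$, up to logarithms and with high probability. The Landweber method, unrelaxed ART, and the randomized Kaczmarz method need order $N^2$ passes. Our count is optimal, up to logarithms, among all orders and parameters in $[0,2]$ that use each equation at most once per pass. We also obtain square-root acceleration, up to logarithms, of point successive over-relaxation for discrete plate problems. For systems with independent rows and a positive solution, the general bound holds asymptotically for a safeguarded, rescaled multiplicative ART (MART).

***Index Terms*—Accelerated iterative reconstruction, ART, ordering, successive over-relaxation, vector balancing.**

## I. Introduction and Background

Herman and Meyer [1] reported that ART becomes far more efficient when the order of the equations and the relaxation parameters are tuned, and Guan and Gordon [2] obtained good results with a multilevel order. Byrne [3] traced the advantage of sequential over simultaneous methods to a third source, the scaling of the equations. He used this to accelerate MART, its simultaneous version SMART, and the expectation maximization maximum likelihood method (EMML). How much can be gained from order and relaxation was left to experiment, and that is our subject here.

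Consider $Ax=b$, where $A$ is a real $M$ by $N$ matrix of rank $M\ge2$. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $G=AA^T$, and let $\kappa=\Lambda/\lambda$. The Landweber method needs order $\kappa$ iterations to halve the error. Chebyshev iteration reduces this to order $\sqrt\kappa$. Row-action methods can be accelerated similarly by adding extrapolation or momentum [4], [5], but then they are no longer ART.

ART is equivalent to successive over-relaxation (SOR) on $G$. Young [6] showed that relaxation alone gives the square-root rate when $G$ is consistently ordered, and Kahan extended this to Stieltjes matrices; see [7]. Further estimates rest on a bound for the triangular part of $G$ in the given order [8], or on finite element structure [9].

For general matrices with unit rows, the bounds that we know of are proportional to $1/\lambda$ or larger. Oswald and Zhou [10] used the paving theorem to show that some order achieves $O(\kappa)$ passes. The randomized Kaczmarz method achieves $O(1/\lambda)$ [11], and cyclic orders can be much slower than this [12]. Recent studies of cyclic and shuffled ART include [13]–[15].

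This leaves two questions. 1) Which property of an order makes acceleration possible, and how should the relaxation then be chosen? 2) Can a good order be found when the matrix has no special pattern of zeros or signs?

Our answers are the following. 1) The norm of one skew-symmetric matrix, which we call the *skewness* of the order, bounds the number of passes up to a factor $\log^2 2\kappa$, provided the relaxation follows an explicit schedule. 2) For an order built by repeated halving, this matrix is linear in the choices made at each level. Discrepancy theory can therefore be used to make it small. For random square systems the result is optimal up to logarithms.

Several ingredients come from earlier work. The use of the skew-symmetric part of the SOR splitting is classical [7], [8]. Geometric cycles of parameters go back to Peaceman and Rachford [16]. Recursive partitioning is used to construct an order in [10], following Kashin, and sign balancing is used to order stochastic gradients in [17]. Our balancing tool is the Gram–Schmidt walk [18].

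The treatment is theoretical. Computing the order requires the eigenvectors of $G$ and costs more than solving one system, although for ART the same order then serves for every $b$.

Section II states the general results, which are proved in Sections III and IV. Sections V–VII apply them. Supporting estimates and the lower bounds are in the Appendix. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $u_i$ for the standard basis vectors. The positive constants $c,C$ may change from line to line and are absolute unless we say otherwise.

## II. Overview: The Algorithms

### A. Relaxed ART and SOR

Let $a_i$ be the $i$th row of $A$. The relaxed ART step is

$$z'=z+t\,\frac{b_i-a_i\cdot z}{|a_i|^2}\,a_i,\qquad 0\le t\le 2.\tag{1}$$

The *error* is $z-x$, where $x$ is the solution nearest the starting vector. It lies in the row space of $A$, and its norm never increases. A *pass with parameter* $\gamma\ge0$ uses each equation once, in a given order, with

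$$t_i=\frac{2G_{ii}}{\gamma+G_{ii}}.\tag{2}$$

For unit rows this is the single value $t=2/(1+\gamma)$.

The substitution $z=A^Tw$ turns (1) into SOR for $Gw=b$, and the norm of the error into the energy norm. The results below therefore apply to SOR for any symmetric positive definite $G$.

### B. The Skewness of an Order

Write $j\prec i$ if equation $j$ is used before equation $i$. Define the skew-symmetric matrix $S$ by $S_{ij}=G_{ij}=-S_{ji}$ for $j\prec i$, and set

$$X=G^{-1/2}SG^{-1/2}.\tag{3}$$

The *skewness* of the order is $\|X\|$.

### C. The Relaxation Schedule

Choose $\xi\ge\max(1,\|X\|)$, and let

$$n=1+\lfloor\log_2\kappa\rfloor,\qquad K=\lceil6\xi\sqrt n\,\rceil.$$

A *cycle* has $n$ stages. Stage $p$ consists of $K$ passes with parameter

$$\gamma_p=2^p\lambda\xi,\qquad p=1,\dots,n.\tag{4}$$

Thus the relaxation decreases during a cycle and is then reset.

**Theorem 1:** For every order and every starting vector, one cycle multiplies the squared norm of the error by at most $1-1/(64\sqrt n)$. Repeating the cycle halves the error within $630\,\xi n^2$ passes.

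### D. The Balanced Order

Let $d_s=\max_i(G^s)_{ii}$, and define

$$\chi=\chi(G)=(M\Lambda d_1d_{-1})^{1/2}\,d_{-1/2}.\tag{5}$$

**Theorem 2:** Every positive definite $G$ has an order with

$$\|X\|\le C\chi\log^2 2M.$$

Given the spectral decomposition of $G$, a randomized algorithm finds such an order in an expected number of arithmetic operations polynomial in $M$.

### E. The Accelerated ART

The quantity $\chi$ is unchanged when $G$ is multiplied by a positive scalar, and it factors as

$$\chi=\sqrt\kappa\cdot(M\lambda d_{-1})^{1/2}\cdot\bigl(d_1^{1/2}d_{-1/2}\bigr).\tag{6}$$

The last two factors are at least one, by $Md_{-1}\ge\operatorname{tr}G^{-1}$ and Jensen's inequality. In particular $\chi\ge1$, so Theorems 1 and 2 give our main result.

**Theorem 3:** For every $A$ of full row rank there are an order and a list of at most

$$C\chi\log^2 2M\,\log^2 2\kappa\tag{7}$$

positive parameters $\gamma$ such that the corresponding ART passes, all made in that order, reduce the error by at least one half, for every $b$ and every starting vector.

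The last two factors in (6) are small when the small eigenvalues are not too numerous and their eigenvectors are spread over the equations. In the applications of Sections V–VII they are at most powers of a logarithm.

## III. The Improvement Obtained by Scheduled Relaxation

### A. One-Pass Improvement

Represent the error by $e=G^{-1/2}A(z-x)$, so that $|e|=|z-x|$.

**Lemma 1:** If a pass with parameter $\gamma$ takes $z$ to $z'$ and $e$ to $e'$, then

$$z-z'=2A^T(\gamma I+G+S)^{-1}A(z-x),\tag{8}$$

$$e+e'=(\gamma G^{-1}+X)(e-e'),\tag{9}$$

$$|e|^2-|e'|^2=\gamma\,|G^{-1/2}(e-e')|^2.\tag{10}$$

*Proof:* Suppose that the step for equation $i$ subtracts $w_ia_i$. By (1) and (2),

$$(\gamma+G_{ii})w_i+2\sum_{j\prec i}G_{ij}w_j=2a_i\cdot(z-x).$$

This is the nonsingular triangular system $(\gamma I+G+S)w=2A(z-x)$, which gives (8).

Since $e-e'=G^{1/2}w$, multiplying the system by $G^{-1/2}$ gives $(\gamma G^{-1}+I+X)(e-e')=2e$. This is (9). Taking the inner product of (9) with $e-e'$ gives (10), because $X$ is skew-symmetric. ∎

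### B. Full Cycle Improvement

We now prove Theorem 1. We show that, unless the error falls appreciably, its component in the $p$th band of the spectrum is small during stage $p$ and stays small afterward.

Assume that the initial error has norm one. Let $e^k$ be the error after $k$ passes, let $f$ be the error at the end of the cycle, and put $D=1-|f|^2$. Let $D_p$ be the decrease in squared norm during stage $p$, so that $\sum_pD_p=D$.

Let $\Pi_q$ be the spectral projection of $G$ for the interval $[2^{q-1}\lambda,2^q\lambda)$. Then

$$\sum_{q=1}^n\Pi_q=I,\qquad \gamma_pG^{-1}\succeq\xi\sum_{q=1}^n2^{p-q}\Pi_q.$$

The distance traveled by the $q$th component during stage $p$ is

$$V_{pq}=\sum_{k\text{ in stage }p}|\Pi_q(e^k-e^{k+1})|.$$

By the Cauchy inequality and (10),

$$\sum_q2^{p-q}V_{pq}^2\le KD_p/\xi.\tag{11}$$

Next sum (9) over stage $q$ and apply $\Pi_q$. The differences on the right telescope to a vector of norm at most two. Also $\|\Pi_q(\gamma_qG^{-1}+X)\|\le3\xi$. Therefore

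$$\Bigl|\frac1K\sum_{k\text{ in stage }q}\Pi_q\frac{e^k+e^{k+1}}2\Bigr|\le\frac{3\xi}K.$$

Every term of this average is within $\sum_{p\ge q}V_{pq}$ of $\Pi_qf$. Hence

$$|\Pi_qf|\le\frac{3\xi}K+\sum_{p\ge q}V_{pq}.\tag{12}$$

The Cauchy inequality and (11) give

$$\sum_q\Bigl(\sum_{p\ge q}V_{pq}\Bigr)^2\le2\sum_q\sum_{p\ge q}2^{p-q}V_{pq}^2\le\frac{2KD}{\xi}.$$

Take the Euclidean norm of (12) over $q$, and use $6\xi\sqrt n\le K\le7\xi\sqrt n$. We obtain

$$\sqrt{1-D}\le\tfrac12+(14\sqrt n\,D)^{1/2}.$$

If $D<1/(64\sqrt n)$, the left side exceeds $0.99$ and the right side is below $0.97$. Thus $D\ge1/(64\sqrt n)$.

It follows that $\lceil64\sqrt n\log4\rceil\le90\sqrt n$ cycles halve the error. Each cycle has at most $7\xi n^{3/2}$ passes. ∎

### C. A Converse for Constant Relaxation

Skewness is also an obstruction. Let $W$ be the map $e\mapsto e'$ for a fixed $\gamma$, and suppose that $\|W^k\|\le1/2$. Since $\|W\|\le1$, the Neumann series gives $\|(I-W)^{-1}\|\le2k$. By (9),

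$$2(I-W)^{-1}=I+\gamma G^{-1}+X,$$

whose skew-symmetric part is $X$. Hence $k\ge\|X\|/4$, whatever the value of $\gamma$.

## IV. Construction of the Balanced Order

### A. Multilevel Orders

Begin with a single cell containing all the equations. At level $\ell$, pair the indices within each cell, leaving at most one unpaired. Choose signs $\epsilon_i=\pm1$ that are opposite on each pair. Split each cell in two, placing its negative indices before its positive ones. After $L=\lceil\log_2M\rceil$ levels all nonempty cells are singletons, and we have an order. Every order can be obtained in this way.

Let $E_\ell$ be the diagonal matrix of the signs at level $\ell$. Let $G_\ell$ be $G$ with zeros in all entries that join different cells after level $\ell$, so that $G_0=G$.

**Lemma 2:** We have

$$G_\ell=\tfrac12(G_{\ell-1}+E_\ell G_{\ell-1}E_\ell),\qquad S=\tfrac12\sum_{\ell=1}^L(E_\ell G_{\ell-1}-G_{\ell-1}E_\ell).\tag{13}$$

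*Proof:* The first formula multiplies the $(i,j)$ entry of $G_{\ell-1}$ by $(1+\epsilon_i\epsilon_j)/2$, as required. In the second, the $(i,j)$ entry receives a contribution only at the level that separates $i$ from $j$. That contribution is $(\epsilon_i-\epsilon_j)G_{ij}/2=S_{ij}$. ∎

Once the earlier levels are fixed, the $\ell$th term of $S$ is linear in the new signs.

### B. Vector Balancing

A random vector $Z$ is *$\sigma$-subgaussian* if $\mathbb E\exp(\theta\cdot Z)\le\exp(\sigma^2|\theta|^2/2)$ for all $\theta$. For matrices we use the Frobenius inner product. If $Z$ is $\sigma$-subgaussian and $B$ is linear, then $BZ$ is $\sigma\|B\|$-subgaussian.

We use the following theorem of Bansal, Dadush, Garg, and Lovett [18].

*Given finitely many vectors $v_i$ of norm at most one, a polynomial-time randomized algorithm produces signs $\epsilon_i$ for which $\sum_i\epsilon_iv_i$ is $\sqrt{40}$-subgaussian.*

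The constant does not depend on the number of vectors. With $M$ independent signs it could be as large as $\sqrt M$.

We also need two standard facts, proved in Appendix A. If $Z$ is $\sigma$-subgaussian, then for every matrix $B$ and every $t>0$,

$$\Pr\{|BZ|^2>4\sigma^2\|B\|_F^2\,t\}\le\sqrt2\,e^{-t}.\tag{14}$$

If $Z$ is a $\sigma$-subgaussian $m$ by $m$ matrix, then

$$\mathbb E\|Z\|^2\le C\sigma^2m.\tag{15}$$

### C. Balancing One Level

Fix $\sigma=\sqrt{320}$ and $\beta=4\sigma^2\Lambda d_1\log 12M$. We shall maintain the inequalities

$$|G^{-s/2}G_\ell u_i|^2\le\beta d_{-s},\qquad i=1,\dots,M,\quad s\in\{\tfrac12,1\}.\tag{16}$$

They hold for $\ell=0$. Indeed, Chebyshev's inequality for an increasing and a decreasing function, applied to the spectral measure of $G$ at $u_i$, gives

$$(G^{2-s})_{ii}\le(G^2)_{ii}(G^{-s})_{ii}\le\Lambda d_1d_{-s}.$$

**Lemma 3:** Suppose that (16) holds at level $\ell-1$. Signs for level $\ell$ can be sampled in polynomial time so that, with probability at least one half, (16) holds at level $\ell$ and

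$$\|G^{-1/2}E_\ell G_{\ell-1}G^{-1/2}\|\le C\chi\log2M.\tag{17}$$

*Proof:* Write $H=G_{\ell-1}$ and $E=E_\ell$. Put $f_i=G^{-1/2}u_i$ and $h_i=G^{-1/2}Hu_i$. The matrix in (17) is

$$Y=\sum_i\epsilon_if_ih_i^T.$$

*1) Choice of the signs.* Let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $G$. Taking entries in a corresponding orthonormal eigenbasis, define a linear map on matrices by

$$\mathcal T(B)_{jk}=\lambda_{\max(j,k)}^{1/4}B_{jk}.$$

Since $\lambda_{\max(j,k)}^{1/2}\le\lambda_j^{1/2}+\lambda_k^{1/2}$, the hypothesis gives

$$\|\mathcal T(f_ih_i^T)\|_F^2\le|G^{1/4}f_i|^2|h_i|^2+|f_i|^2|G^{1/4}h_i|^2\le\eta^2,$$

where $\eta^2=2\beta d_{-1}d_{-1/2}$. The vectors

$$v_i=\bigl(u_i,\ \eta^{-1}\mathcal T(f_ih_i^T)\bigr)$$

therefore have norm at most $\sqrt2$.

Apply the balancing theorem to the differences $v_i-v_j$ for the pairs, together with the $v_i$ for the unpaired indices, all divided by $2\sqrt2$. This produces signs that are opposite on each pair and for which $\sum_i\epsilon_iv_i$ is $\sigma$-subgaussian. In particular, both $\epsilon$ and $\eta^{-1}\mathcal T(Y)$ are $\sigma$-subgaussian.

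*2) Preservation of (16).* We have $G^{-s/2}EHu_i=B\epsilon$, where $B=G^{-s/2}\operatorname{diag}(Hu_i)$. In the standard basis,

$$\|B\|_F^2=\sum_jH_{ji}^2(G^{-s})_{jj}\le(G^2)_{ii}\,d_{-s}\le\Lambda d_1d_{-s}.$$

Apply (14) with $t=\log12M$ to all $2M$ choices of $(i,s)$. With probability at least $3/4$, we have $|G^{-s/2}EHu_i|^2\le\beta d_{-s}$ for all of them. By (13),

$$G_\ell u_i=\tfrac12(Hu_i+\epsilon_iEHu_i),$$

so the triangle inequality gives (16) at level $\ell$.

*3) The norm of $Y$.* Let $\tau=\operatorname{tr}G^{-1/2}\le Md_{-1/2}$. Then $\lambda_k^{-1/2}\le\tau/k$ for every $k$.

Work again in the eigenbasis. For $0\le q\le\log_2M$, let $Y_q$ retain the entries $Y_{jk}$ with $j\le k$ and $2^q\le k<2^{q+1}$. This matrix is supported in a square corner of order less than $2^{q+1}$. It is obtained from $\mathcal T(Y)$ by multiplying the entries by fixed numbers between $0$ and $(\tau/2^q)^{1/2}$. It is therefore $\sigma\eta(\tau/2^q)^{1/2}$-subgaussian, and (15) gives

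$$\mathbb E\|Y_q\|^2\le C\eta^2\tau.$$

The $Y_q$ occupy disjoint sets of columns, so $\|\sum_qY_q\|^2\le\sum_q\|Y_q\|^2$. The entries with $j>k$ are treated in the same way, using rows. Hence

$$\mathbb E\|Y\|^2\le C\eta^2\tau\log2M\le C\chi^2\log^2 2M.$$

By Markov's inequality, (17) holds with probability at least $3/4$. Both conclusions therefore hold with probability at least one half. ∎

*Proof of Theorem 2:* At each level, sample until (16) and (17) hold. They can be checked directly, and the expected number of trials is at most two. By (13), $X$ is a sum of $L$ matrices of the form $(Y-Y^T)/2$, each of norm at most $C\chi\log2M$. ∎

### D. Limits of the General Bound

The factor $\chi$ in Theorem 2 is attained, up to a constant, by the example of Sun and Ye [12]. Let $G=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$, with $0<\lambda\le1/2$ and $M\ge3$. Here $\chi\le M/\lambda$, and all orders are equivalent. Evaluating the quadratic form of $X$ on the vector of successive $M$th roots of unity gives

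$$\|X\|\ge\frac{1-\lambda}{\lambda}\cot\frac\pi M\ge c\chi.$$

Nor can $\chi$ be replaced by $\sqrt\kappa$ in Theorem 3. On a complete binary tree with $M$ vertices, consider the equations

$$z_{\rm root}=0,\qquad (z_v-z_{{\rm parent}(v)})/\sqrt2=0.$$

Then $\Lambda\le3$. The columns of $A^{-1}$ at depth $j$ have disjoint supports and squared norms at most $2^{1-j}M$. Summing over depths gives $\|A^{-1}\|\le C\sqrt M$, so $\kappa\le CM$.

Start from $z=\mathbf 1$. Every step (1) preserves the bounds $|z_v|\le1$. Only the root equation changes $\sum_vz_v$, and it does so by at most two. Halving the error therefore takes at least $M/4\ge c\kappa$ passes, for any orders and parameters in $[0,2]$.

## V. ART Compared to Other Methods on Random Systems

For Gaussian matrices we can determine, up to logarithms, the best that order and relaxation can do. A *general pass* is any sequence of steps (1) in which no equation is repeated. The orders and parameters of general passes may vary freely, and may depend on the matrix, the iterates, and the solution.

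**Theorem 4:** Let $A$ be $N$ by $N$, with independent standard normal entries. For each $\delta\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $N$, the following hold with probability at least $1-\delta$.

1) There are one order and one list of relaxation parameters in $(0,2)$, depending only on $A$, with which ART halves every error within $CN\log^{13/2}N$ passes.

2) There is a starting error that no sequence of fewer than $cN/\log^{3/2}N$ general passes can halve.

3) If every step has $t\le2-\theta$, where $\theta>0$, then halving that error takes at least $c\theta N^2$ general passes.

4) The Landweber method with any constant convergent step size needs at least $cN^2$ iterations to halve the worst error. The randomized Kaczmarz method, with independent uniform choices of rows and predetermined parameters in $[0,2]$, needs at least $cN^2$ groups of $N$ steps to halve the worst root-mean-square error.

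*Proof of 1):* Lemma A1 in the Appendix gives $\kappa\le CN^2$ and $\chi\le CN\log^{5/2}N$. Substitute these in (7). ∎

Parts 2)–4) are proved in Appendix C. Since $\kappa$ is of order $N^2$ here, the count in part 1) is $\sqrt\kappa$ up to logarithms. Almost surely $G$ has no zero entry, so for $N\ge3$ no permutation makes it consistently ordered.

## VI. Consistent Ordering Can Be Avoided

The conditions of Young and Kahan can be destroyed by arbitrarily small changes in the matrix. The bound (7) is stable under much larger ones.

**Lemma 4:** If $c_1G\preceq G'\preceq c_2G$ with $c_1>0$, then $\chi(G')\le(c_2/c_1)\chi(G)$. If $B$ is diagonal, with entries in $[1,\rho]$, then $\chi(BGB)\le\rho^3\chi(G)$.

*Proof:* Inversion reverses the positive definite order, and so does

$$G^{-1/2}=\frac1\pi\int_0^\infty(G+sI)^{-1}s^{-1/2}\,ds.\tag{18}$$

This gives the first claim. In passing to $BGB$, the product $\Lambda d_1$ grows by a factor of at most $\rho^4$, and $d_{-1}$ does not grow. Also

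$$\bigl[(BGB+sI)^{-1}\bigr]_{ii}\le\bigl[(G+s\rho^{-2}I)^{-1}\bigr]_{ii}.$$

By (18), $d_{-1/2}$ grows by a factor of at most $\rho$. ∎

Let $\Delta$ be the positive definite Dirichlet difference Laplacian on the grid $\{1,\dots,R\}^d$, with diagonal entries $2d$ and with $R\ge2$.

**Corollary 1:** Suppose that $d/2\le r\le d$ and $c_1\Delta^r\preceq G\preceq c_2I$ with $c_1>0$. With one fixed order and scheduled parameters in $(0,2)$, point SOR halves the energy norm of the error within $CR^r\log^{11/2}R$ sweeps. Here $C$ depends only on $d,r,c_1,c_2$.

*Proof:* The unit eigenvectors of $\Delta$ are products of sines, with squared entries at most $CR^{-d}$. The eigenvalue with index $k\in\{1,\dots,R\}^d$ is at least $c|k|^2/R^2$. By the monotonicity used in Lemma 4,

$$d_{-1}\le CR^{2r-d}\sum_k|k|^{-2r}\le CR^{2r-d}\log R,$$

$$d_{-1/2}\le CR^{r-d}\sum_k|k|^{-r}\le C\log R.$$

The first estimate uses $2r\ge d$, and the second uses $r\le d$. Since $M=R^d$ and $d_1\le\Lambda\le c_2$, we have $\chi\le CR^r\log^{3/2}R$ and $\kappa\le CR^{2r}$. Apply Theorem 3. ∎

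When $G$ is spectrally equivalent to $\Delta^r$, this count is $\sqrt\kappa$ up to logarithms. The case $r=2$, $d=2$ includes the plate matrices $\Delta B\Delta$, where $B$ is any diagonal matrix with entries between two positive constants. No smoothness of the coefficients is needed.

## VII. MART Compared to EMML and SMART

Let $P\ge0$ be $M$ by $N$, with rank $M$ and column sums equal to one. Suppose that $y=Px$ has a positive solution. Write

$$KL(x,z)=\sum_j\bigl[x_j\log(x_j/z_j)+z_j-x_j\bigr].$$

Given $x^0>0$, let $\hat x$ be the solution minimizing $KL(x,x^0)$. It is positive, and it is the only solution in

$$\mathcal M=\{x>0:\ \log x-\log x^0\in\operatorname{range}P^T\}.$$

The MART step with scale factor $m_i$ is

$$x_j'=x_j\,\bigl(y_i/(Px)_i\bigr)^{P_{ij}/m_i}.\tag{19}$$

It preserves $\mathcal M$. Byrne's rescaled MART (RMART) uses $m_i=\max_jP_{ij}$, and for this choice [3, eq. (17)] gives

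$$KL(\hat x,x)-KL(\hat x,x')\ge m_i^{-1}KL\bigl(y_i,(Px)_i\bigr).\tag{20}$$

### A. Scheduled Rescaling

Define

$$A(x)=\operatorname{diag}(y)^{-1/2}\,P\,\operatorname{diag}(x)^{1/2},\qquad G(x)=A(x)A(x)^T.$$

Starting from $x^0$, repeat the following *round*.

1) Make one pass of RMART, and call the result $\tilde x$.

2) Take the order and the list of parameters that Theorem 3 supplies for $A(\tilde x)$. For each $\gamma$ in the list, make one pass of (19) with

$$m_i=\tfrac12\bigl(\gamma+G(\tilde x)_{ii}\bigr).$$

3) If step 2) has increased $KL(\hat x,\cdot)$, return to $\tilde x$.

The test in step 3) does not require $\hat x$. The iterates have the form $\log x=\log x^0+P^Tw$, where $w$ is accumulated from the steps, and $KL(\hat x,x)$ differs from $\sum_jx_j-y\cdot w$ by a constant.

**Theorem 5:** Under the assumptions of this section, the results of the rounds converge to $\hat x$. From some round on, each round divides $KL(\hat x,x)$ by at least three and uses at most $C\chi\log^2 2M\log^2 2\kappa$ passes, where $\chi$ and $\kappa$ are those of $G(\hat x)$.

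*Proof:* The sublevel sets of $KL(\hat x,\cdot)$ in $\mathcal M$ are compact, and no round increases this function. The decrease produced by step 1) is a continuous function of the current point. By (20), it vanishes on $\mathcal M$ only at $\hat x$. These decreases are summable, so the results of the rounds, and the points $\tilde x$, converge to $\hat x$. The bound on the number of passes follows from the continuity of $\chi$ and $\kappa$.

Within a round, put

$$e=\operatorname{diag}(\tilde x)^{1/2}(\log x-\log\hat x).$$

This vector lies in the row space of $A(\tilde x)$, whose rows we denote by $\tilde a_i$. By Taylor's formula,

$$\log\frac{(Px)_i}{y_i}=y_i^{-1/2}\,\tilde a_i\cdot e+O\bigl(|e|^2+|\tilde x-\hat x|\,|e|\bigr).$$

The $m_i$ are bounded away from zero, so (19) becomes

$$e'=e-m_i^{-1}(\tilde a_i\cdot e)\tilde a_i+O\bigl(|e|^2+|\tilde x-\hat x|\,|e|\bigr).\tag{21}$$

The linear part is exactly the ART step with parameter (2). The number of steps in a round is bounded. By Theorem 3, step 2) therefore multiplies $|e|$ by at most $1/2+o(1)$ as $\tilde x\to\hat x$.

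Finally, $KL(\hat x,x)=(1+o(1))|e|^2/2$. Thus step 2) is eventually accepted, and it multiplies $KL(\hat x,x)$ by at most $1/4+o(1)$. ∎

### B. Comparison of the Linearized Methods

Let $A=A(\hat x)$, and take $\tilde x=\hat x$ in the definition of $e$. The same expansion shows that the EMML and SMART iterations of [3] both have derivative $I-A^TA$ at $\hat x$. The nonnegative matrix $G(\hat x)$ fixes the positive vector $(y_i^{1/2})$, so $\Lambda=1$. The slowest mode of either method is therefore multiplied by $1-1/\kappa$ at each iteration.

By (21), the linearization of RMART is ART with

$$t_i=\frac{\sum_jP_{ij}^2\hat x_j}{y_i\max_jP_{ij}}\le1.$$

The small simulations in [3] used random square matrices. For one such model we can separate the new method from all three earlier ones.

**Corollary 2:** Let $Q$ be $N$ by $N$, with independent normal entries of variance one and mean $\nu=3\sqrt{\log N}$. Let $P$ be $Q$ with its columns normalized to sum to one, and let $y=P\hat x$ with $1\le\hat x_j\le2$. For each $\delta\in(0,1)$ and all sufficiently large $N$, with probability at least $1-\delta$, the matrix $P$ is positive and the following hold, with constants depending on $\delta$.

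1) Linearized EMML and SMART need at least $cN^3$ iterations to halve the worst error.

2) Linearized RMART needs at least $cN^2$ passes, whatever orders are used.

3) The rounds of Theorem 5 eventually use at most $CN^{3/2}\log^{15/2}N$ passes.

*Proof:* With probability tending to one, all entries of $Q$ are positive and all its row and column sums lie between $\nu N/2$ and $2\nu N$. Then $A(\hat x)$ is a scalar multiple of $B_1QB_2$, with diagonal matrices $B_1,B_2$ of bounded condition number.

Lemmas 4 and A1 give $\chi\le CN^{3/2}\log^{7/2}N$. Since $\|Q\|\ge\nu N/2$, Lemma A1 also shows that $\kappa$ is of order $\nu^2N^3$. This proves 1) and 3).

The rows of $Q$ have squared norms at least $\nu^2N/4$. After the rows of $A(\hat x)$ are normalized, its least squared singular value is therefore at most $C/(\nu^2N^2)$. Lemma A2, with $\theta=1$, proves 2). ∎

## VIII. Conclusions

For systems with independent rows, the skewness of an order bounds the number of passes needed by ART with scheduled relaxation, up to a factor $\log^2 2\kappa$. Vector balancing produces an order of skewness $O(\chi\log^2 2M)$. This gives square-root acceleration, up to logarithms, for square Gaussian systems and for the elliptic problems of Corollary 1. In the Gaussian case no other choice of passes with parameters in $[0,2]$ is better by more than a power of a logarithm. The iteration is ordinary relaxed ART, with one stored vector and an error that never increases.

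The results do not cover ART with dependent rows, and the bound for MART is asymptotic. The logarithmic factors have not been optimized. It remains open whether an equally good order can be found at a cost comparable to that of the iteration.

## Appendix

### A. Subgaussian Estimates

To prove (14), we may assume $B\ne0$. Let $g$ be an independent standard normal vector, and let $s=1/(2\sigma^2\|B\|_F^2)$. Then

$$\mathbb E\,e^{s|BZ|^2/2}=\mathbb E\,e^{\sqrt s\,g\cdot BZ}\le\mathbb E\,e^{s\sigma^2|B^Tg|^2/2}\le\sqrt2.$$

The last step is Jensen's inequality, since $|B^Tg|^2/\|B\|_F^2$ is a convex combination of squared standard normal variables. Markov's inequality gives (14).

For (15), take a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. Then $\|Z\|\le2\max v^TZw$, where $v$ and $w$ range over the net. Each $v^TZw$ is $\sigma$-subgaussian, so

$$\Pr\{\|Z\|>2\sigma t\}\le81^me^{-t^2/2}.$$

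Integration gives (15).

### B. The Gaussian Case

We use three known facts.

- If $Z$ is $s$ by $N$ with independent standard normal entries and $s\le N$, then all its singular values lie within $\sqrt s+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ [19].
- If $A$ is $N$ by $N$ with independent normal entries of variance one and arbitrary means, then $\Pr\{\|A^{-1}\|\ge t\}\le2.35\sqrt N/t$ [20].
- If $Z$ is $N-1$ by $N$ with independent standard normal entries, then the eigenvalues of $ZZ^T$ have joint density proportional to $\prod_ke^{-\lambda_k/2}\prod_{j<k}|\lambda_j-\lambda_k|$ on the positive orthant [21]. Translating all the variables shows that the least one exceeds $t$ with probability $e^{-(N-1)t/2}$.

**Lemma A1:** Let $A$ be $N$ by $N$, $N\ge3$, with independent normal entries of mean $\nu$ and variance one. With probability at least $1-\delta$, and with constants depending only on $\delta$,

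$$c/N\le\lambda\le C/N,\qquad\Lambda\le CN(1+\nu^2N),$$

$$\chi\le CN(1+\nu^2N)^{1/2}(1+\nu^2)^{1/2}\log^{5/2}N.$$

*Proof:* We use finitely many events, allowing each a fixed fraction of the failure probability $\delta$. Write $A=\nu\mathbf 1\mathbf 1^T+Z$. The first fact gives the bound on $\Lambda$ and also $d_1\le CN(1+\nu^2)$. The second gives $\lambda\ge c/N$.

Multiply $A$ on the left by an orthogonal matrix taking $\mathbf 1$ to $\sqrt Nu_1$. The last $N-1$ rows are then standard normal. Interlacing and the third fact give $\lambda\le C/N$.

Next delete $j$ rows of the original $A$, where $2\le j<N$, and let $G'$ be the Gram matrix of those remaining. The reciprocal of $(G'^{-1})_{ii}$ is the squared distance from one row to the span of the others. Conditionally on the others, it is a noncentral chi-square variable with $j+1$ degrees of freedom. It stochastically dominates the central one, so $\mathbb E(G'^{-1})_{ii}\le1/(j-1)$. By interlacing, the increasingly ordered eigenvalues of $G$ satisfy

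$$\mathbb E\sum_{k>j}\lambda_k^{-1}\le\frac N{j-1}.$$

The Cauchy inequality then gives $\mathbb E\sum_{j<k\le2j}\lambda_k^{-1/2}\le\sqrt{2N}$. Sum over $j=2,4,8,\dots$, apply Markov's inequality, and use $\lambda\ge c/N$ for the two smallest eigenvalues. We obtain

$$\operatorname{tr}G^{-1}\le CN,\qquad\operatorname{tr}G^{-1/2}\le C\sqrt N\log N.\tag{22}$$

Finally, let $O$ be an independent, uniformly distributed orthogonal matrix fixing $\mathbf 1$. Then $O^TGO$ has the same law as $G$. We have $Ou_i=\mathbf 1/N+w_i$, where $w_i$ is uniform on a sphere of radius at most one in $\mathbf 1^\perp$. In particular, $w_i$ is $(N-1)^{-1/2}$-subgaussian. Also

$$(O^TG^{-s}O)_{ii}\le\frac2N\operatorname{tr}G^{-s}+2|G^{-s/2}w_i|^2.$$

Apply (14) conditionally on $G$, with a union bound over $i$ and $s\in\{1/2,1\}$. This gives $d_{-s}\le CN^{-1}\log N\operatorname{tr}G^{-s}$. By (22),

$$d_{-1}\le C\log N,\qquad d_{-1/2}\le CN^{-1/2}\log^2N.$$

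Substitution in (5) completes the proof. ∎

### C. The Lower Bounds

Let $\hat A$ be $A$ with its rows normalized to unit length; this does not change the steps (1). Let $\hat\lambda$ be the least eigenvalue of $\hat A\hat A^T$. Take as starting error a unit eigenvector $v$ of $\hat A^T\hat A$ with eigenvalue $\hat\lambda$.

The next estimate is of the same type as Gao's bound for products of projections [22].

**Lemma A2:** If $k$ general passes, with every $t\le2-\theta$, halve the error $v$, then $k\ge\theta/(8\hat\lambda)$.

*Proof:* Consider a step with unit row $a$ and current error $w$. It decreases $v\cdot w$ by $t(a\cdot v)(a\cdot w)$, and it decreases $|w|^2$ by $t(2-t)(a\cdot w)^2$. The first quantities sum to at least $1/2$, and the second to at most one. By the Cauchy inequality,

$$\frac14\le\sum_{\rm steps}\frac t{2-t}(a\cdot v)^2\le\frac{2k\hat\lambda}\theta.\qquad∎$$

*Proof of Theorem 4, parts 3) and 4):* With probability tending to one, every row of $A$ has squared norm at least $N/2$. Lemma A1 then gives $\hat\lambda\le C/N^2$ and $\kappa\ge cN^2$. Part 3) follows from Lemma A2.

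A convergent Landweber step multiplies the slowest mode by at least $1-2/\kappa$. For the randomized Kaczmarz method started with error $v$, the mean error is $\prod(1-t\hat\lambda/N)\,v$, with the product taken over the steps. Its norm is a lower bound for the root-mean-square error. These two observations give part 4). ∎

*Proof of Theorem 4, part 2):* Let $s=\lfloor c_0N/\log^3N\rfloor$, where $c_0$ is a small absolute constant. Apply the first fact of Appendix B, with $t=2\sqrt{s\log N}$, to each of the at most $N^s$ sets of $s$ rows. With probability tending to one, every set $T$ of at most $s$ rows has normalized Gram matrix $\hat G_T$ satisfying

$$\|\hat G_T-I\|\le C\sqrt{\frac{s\log N}N}\le\frac1{2(1+\lceil\log_2N\rceil)}.$$

Give $T$ any order, and let $S_T$ be the corresponding skew-symmetric matrix. The identities (13) hold for any symmetric matrix, and the first of them does not increase the norm. Applying them to $\hat G_T-I$ gives $\|S_T\|\le\lceil\log_2N\rceil\,\|\hat G_T-I\|$. Hence

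$$\|(\hat G_T+S_T)^{-1}\|\le2,\qquad\|\hat A_T\|\le\sqrt{3/2}.$$

Let $W_T$ be the error map of the steps for $T$. If all of them have $t=2$, then (8), with $\gamma=0$, gives

$$|v-W_Tv|\le5|\hat A_Tv|.\tag{23}$$

The map $W_T$ is affine in each relaxation parameter separately. For parameters in $[0,2]$ it is therefore a convex combination of maps with parameters in $\{0,2\}$. These are products of reflections over subsets of $T$, so (23) holds in general.

For contractions $W_1,W_2$ we have

$$|v-W_2W_1v|\le|v-W_1v|+|v-W_2v|.$$

Divide each general pass into at most $\lceil N/s\rceil$ consecutive groups of at most $s$ steps. The groups within one pass use disjoint sets of rows. By (23) and the Cauchy inequality, the error $w$ after $k$ general passes satisfies

$$|v-w|\le5k\lceil N/s\rceil^{1/2}\hat\lambda^{1/2}\le\frac{Ck\log^{3/2}N}N.$$

This holds simultaneously for all orders and parameters. If $|w|\le1/2$, then $|v-w|\ge1/2$, and so $k\ge cN/\log^{3/2}N$. ∎

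## References

[1] G. Herman and L. Meyer, "Algebraic reconstruction techniques can be made computationally efficient," *IEEE Trans. Med. Imag.*, vol. 12, pp. 600–609, 1993.

[2] H. Guan and R. Gordon, "A projection access order for speedy convergence of ART (algebraic reconstruction technique): A multilevel scheme for computed tomography," *Phys. Med. Biol.*, vol. 39, pp. 2005–2022, 1994.

[3] C. Byrne, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods," *IEEE Trans. Image Processing*, vol. 7, pp. 100–109, 1998.

[4] Å. Björck and T. Elfving, "Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations," *BIT*, vol. 19, pp. 145–163, 1979.

[5] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," in *Proc. IEEE Symp. Foundations of Computer Science*, 2013, pp. 147–156.

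[6] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, pp. 92–111, 1954.

[7] R. Varga, *Matrix Iterative Analysis*, 2nd ed. Berlin: Springer, 2000.

[8] W. Hackbusch, *Iterative Solution of Large Sparse Systems of Equations*. New York: Springer, 1994.

[9] G. Fix and K. Larsen, "On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems," *SIAM J. Numer. Anal.*, vol. 8, pp. 536–547, 1971.

[10] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, pp. 1207–1220, 2017.

[11] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.

[12] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, pp. 487–520, 2021.

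[13] P. C. Hansen and M. Hochstenbach, "On spectral properties and fast initial convergence of the Kaczmarz method," arXiv:2601.07498, 2026.

[14] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[15] C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré, "Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis," arXiv:2609.36271, 2026.

[16] D. Peaceman and H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. Soc. Indust. Appl. Math.*, vol. 3, pp. 28–41, 1955.

[17] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[18] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *Theory Comput.*, vol. 15, no. 21, pp. 1–27, 2019.

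[19] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001, pp. 317–366.

[20] A. Sankar, D. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, pp. 446–476, 2006.

[21] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, pp. 543–560, 1988.

[22] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, art. 052331, 2015.
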